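# A Short Proof of Logarithmic Regret for Two-Location Inventory Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhong, Yuan and He state that DD2LI, a maximum likelihood ordering policy for two locations with transshipment, has regret $O(\log T)$ when the optimal order is Lipschitz in the demand parameter. Their proof imports an exponential tail inequality for the estimator. We give a short proof that needs no such inequality and no derivative of the profit function. It applies to smooth, identifiable demand families on a compact parameter set in $\mathbb R^k$, with positive definite Fisher information and a uniformly bounded score moment of order $s>k$, $s\ge2$. This classical moment condition follows from the original assumptions when $k=1$, but is missing from them when $k\ge2$. It cannot be omitted: for every $k\ge2$, we construct an instance that satisfies all the printed assumptions, has a bounded score moment of order $k$, and incurs linear regret.

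**Keywords:** transshipment; regret analysis; maximum likelihood; Morrey's inequality

## 1. Introduction

A firm with two stores can cover a shortage at one with surplus stock from the other. When the demand distribution is known, the resulting ordering problem is well understood [1,2]. When it is unknown, a natural policy is to fit a parametric model to past demand and order as if the fit were exact. Zhong, Yuan and He [3] study this policy under the name DD2LI. Their main theorem bounds its regret by $O(\log T)$.

The difficult part of their argument is delegated to a tail inequality of Borovkov [4, Theorem 36.3]. They transfer that inequality to the constrained estimator, split the estimation error over a good and a bad event, and integrate the tail. They then expand the expected profit to second order.

This paper reaches the same bound in two steps. First, we apply Morrey's inequality once, to a weighted power of the likelihood ratio. This bounds the mean squared estimation error by a Gaussian integral. Second, we bound the loss in one period by the product of the error in the order and the error in the demand density. We prove the required form of Morrey's inequality. Apart from basic integration theory, the only result quoted is the Marcinkiewicz–Zygmund moment inequality for independent sums.

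The paper makes two contributions. The first is this proof, which uses no covering, chaining, tail bound or preliminary consistency argument. It also dispenses with Assumptions 4 and 5 of [3] for the logarithmic bound. The second is a correction. **Under only the assumptions printed in [3], the theorem is false for every parameter dimension $k\ge2$.** Those assumptions omit a hypothesis of the imported inequality, namely a bounded score moment of order greater than $k$. We prove the theorem with this hypothesis restored (Assumption 7) and show that order $k$ does not suffice.

Section 2 discusses earlier work. Sections 3 and 4 give the model and the assumptions. Section 5 contains the algorithm and the proof, and Section 6 concludes. The counterexample is in Appendix A and is not used in the proof.

## 2. Literature Review

Two lines of research are relevant: inventory control with transshipment, and error bounds for the maximum likelihood estimator (MLE).

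### 2.1. Transshipment and Demand Learning

Refs. [1,2] analyzed transshipment under a known demand distribution. Ref. [5] used Borovkov's inequality to bound regret in dynamic pricing, and Ref. [3] applied it to two-location systems. We know of no other proof of the theorem of [3].

We replace the profit expansion in [3] by a comparison of the true and fitted objectives. Bounding the increments of their difference is a standard device in perturbation analysis [6, Section 4.4].

### 2.2. Error Bounds for Maximum Likelihood

Ref. [7] developed the classical method. It controls the likelihood ratio through its Hellinger affinity and the moments of its increments, derives a modulus of continuity, and sums tail estimates over shells around the true parameter. Ref. [4] gives a version for independent samples, using the derivative of a fractional power of the likelihood ratio in the scalar case. As restated in [5], its multivariate theorem requires a compact convex parameter set and a score moment of order $s>k$. We report these details from memory, and no proof below depends on them.

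Ref. [8] adapted the scalar method of [4] to unbounded intervals. Ref. [9] simplified the theory for twice differentiable quasi-likelihoods, building on an earlier large deviation theorem. It recommends Sobolev's inequality for checking its conditions on suprema. Ref. [10] recently obtained sub-Gaussian bounds for a scalar parameter under envelope conditions, through a covering argument and an expansion of the score. Examples of inconsistent MLEs go back at least to [11].

The two likelihood estimates used below thus come from [4,7], and Sobolev inequalities are an established tool in this subject. The simplification is to put the squared error inside the function whose supremum is estimated. One application on the whole parameter set then replaces the modulus of continuity, the shells and the integration of tails.

## 3. Preliminaries

Let $p$, $c$ and $\tau$ be the unit price, purchase cost and transshipment cost. An order $y=(y_1,y_2)$ facing demand $d=(d_1,d_2)$ earns

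$$
\pi(y,d)=(p-\tau)\min\{d_1+d_2,\,y_1+y_2\}+\tau\sum_{i=1}^2\min\{d_i,y_i\}-c(y_1+y_2).
$$

This is the profit defined by the first expression in Equation (1) of [3]. The regret bounds use only one property of it: for a constant $L$ depending on $p,c,\tau$,

$$
|\pi(y,d)-\pi(y',d)|\le L\|y-y'\|\qquad\text{for all }y,y',d. \tag{1}
$$

Here and below, $\|\cdot\|$ is the Euclidean norm.

## 4. Problem Formulation

Demand has a density $f_v$ with respect to a fixed measure $\mu$, which is Lebesgue measure in [3]. The parameter $v$ lies in a compact set $\Theta\subset\mathbb R^k$, and its true value is $\theta$. Write $\mathbb E_v$ for expectation under $f_v$, and put $\mathbb E=\mathbb E_\theta$. The expected profit $Q(y,v)=\mathbb E_v\pi(y,D)$ is finite, and $y^*(v)$ denotes an order that maximizes it. All maximizers are chosen measurably.

As is implicit in differentiating the log-likelihood, we take the densities to be positive on a common support and continuously differentiable in $v$. We require this on a set $K\supseteq\Theta$ that is a finite union of convex bodies (compact convex sets with nonempty interior). If $\Theta$ is a convex body, take $K=\Theta$. Otherwise, cover $\Theta$ by finitely many closed balls inside the domain of the family.

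The Fisher information is $I(v)=\mathbb E_v[\nabla\log f_v\,(\nabla\log f_v)^\top]$. Ref. [3] writes it as an expected negative Hessian, which is the same matrix under the usual information identity. The six assumptions of [3] are as follows, with the second and third understood on $K$.

**Assumption 1.** The demand vectors $D_1,D_2,\dots$ are independent, each with density $f_\theta$.

**Assumption 2.** Distinct parameters give distinct distributions.

**Assumption 3.** $I(v)$ is bounded and positive definite.

**Assumption 4.** The optimal orders are bounded.

**Assumption 5.** $|Q(y,v)-Q(y,v')|\le L_1\|v-v'\|$ for all $y$ and all $v,v'\in\Theta$.

**Assumption 6.** $\|y^*(v)-y^*(v')\|\le L_2\|v-v'\|$ for all $v,v'\in\Theta$.

The restored hypothesis is the following.

**Assumption 7.** For some $s>k$ with $s\ge2$, $\ \sup_{v\in K}\mathbb E_v\|\nabla\log f_v\|^s<\infty$.

For $k=1$, Assumption 3 already gives Assumption 7 with $s=2$. In any dimension, Assumption 7 holds on compact parameter sets for the exponential and nondegenerate normal families used in the experiments of [3].

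Products perish at the end of each period. If $y^{(t)}$ is the order in period $t$, the regret is

$$
R_T=\sum_{t=1}^T\mathbb E\big[Q(y^*(\theta),\theta)-Q(y^{(t)},\theta)\big].
$$

This supplies a factor $T$ missing from Equation (3) of [3]. The logarithmic bound is stated for $T\ge2$, because $\log 1=0$.

## 5. The Data-Driven Algorithm

The policy of [3] is as follows.

**DD2LI.** In period 1, place any fixed feasible order. In period $n+1$, for $n\ge1$, compute

$$
\hat\theta_n\in\arg\max_{v\in\Theta}\prod_{i=1}^n f_v(D_i)
$$

and order $y^*(\hat\theta_n)$.

### Performance Analysis

Throughout, $C$ denotes a finite constant that may change from line to line. It may depend on the instance, but not on $n$, $T$ or $v$. We begin with two classical lemmas and include their proofs.

**Lemma 1.** *Under Assumptions 2 and 3, there is $\kappa>0$ such that, for all $v\in K$,*

$$
\int|f_v-f_\theta|\,d\mu\le C\|v-\theta\|,\qquad \int\sqrt{f_vf_\theta}\,d\mu\le e^{-\kappa\|v-\theta\|^2}.
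$$

**Proof.** For $v$ near $\theta$, the segment from $\theta$ to $v$ lies in $K$. Integrating along it gives the first bound, since $\int\|\nabla f_u\|\,d\mu\le\sqrt{\operatorname{tr}I(u)}\le C$. For the remaining $v$, use $\int|f_v-f_\theta|\,d\mu\le2$.

Next, $\int\sqrt{f_vf_\theta}\,d\mu=1-\frac12\int(\sqrt{f_v}-\sqrt{f_\theta})^2d\mu$. It therefore suffices to bound

$$
\int\frac{(\sqrt{f_v}-\sqrt{f_\theta})^2}{\|v-\theta\|^2}\,d\mu
$$

away from zero for $v\ne\theta$. Suppose it tends to zero along a sequence $v_m$. By compactness, we may assume that $v_m\to v$ and $(v_m-\theta)/\|v_m-\theta\|\to e$. If $v\ne\theta$, Fatou's lemma gives $f_v=f_\theta$ almost everywhere, contradicting Assumption 2. If $v=\theta$, it gives $\frac14e^\top I(\theta)e=0$, contradicting Assumption 3. $\square$

**Lemma 2 (Morrey's inequality).** *Let $r>k$. For every continuously differentiable $h$ on $K$ and every $\delta\in(0,1]$,*

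$$
\max_K|h|^r\le C\delta^{-k}\int_K\big(|h|+\delta\|\nabla h\|\big)^r\,dv,
$$

*where $C$ depends only on $K$ and $r$.*

**Proof.** Put $g=|h|+\delta\|\nabla h\|$. Let $x\in B$, where $B$ is one of the convex bodies forming $K$. For $z\in B$, write $z_\rho=x+\rho(z-x)$. Integration along this segment gives

$$
|h(x)|\le g(z_\delta)+\frac{\operatorname{diam}K}{\delta}\int_0^\delta g(z_\rho)\,d\rho .
$$

The map $z\mapsto z_\rho$ sends $B$ into $B$ with Jacobian $\rho^k$. Hence the $L^r(B)$ norm of $z\mapsto g(z_\rho)$ is at most $\rho^{-k/r}\|g\|_{L^r(K)}$. Taking $L^r(B)$ norms in $z$ yields

$$
\operatorname{vol}(B)^{1/r}|h(x)|\le\Big(1+\frac{\operatorname{diam}K}{1-k/r}\Big)\delta^{-k/r}\|g\|_{L^r(K)}.\qquad\square
$$

The next lemma is the main step.

**Lemma 3.** *Under Assumptions 1–3 and 7, $\ \mathbb E\|\hat\theta_n-\theta\|^2\le C/n$ for all $n\ge1$.*

**Proof.** Define

$$
Z(v)=\prod_{i=1}^n\frac{f_v(D_i)}{f_\theta(D_i)},\qquad W(v)=1+\frac{\|\nabla\log Z(v)\|}{\sqrt n}.
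$$

Since $\int f_v\,d\mu=1$, Fubini's theorem shows that the bounded function $\mathbb E_v\nabla\log f_v=\int\nabla f_v\,d\mu$ integrates to zero over every box in $K$. Thus, for almost every $v$, the vector $\nabla\log Z(v)$ is a sum of centered i.i.d. terms under $\mathbb E_v$.

The Marcinkiewicz–Zygmund inequality [12, Section 10.3] gives $\mathbb E|\sum_{i=1}^nX_i|^s\le C_sn^{s/2}\,\mathbb E|X_1|^s$ for centered i.i.d. real variables and $s\ge2$. Applied to each coordinate, it yields the first bound below for almost every $v$. Independence and Lemma 1 yield the second:

$$
\mathbb E[Z(v)W(v)^s]=\mathbb E_v[W(v)^s]\le C,\qquad \mathbb E\,Z(v)^{1/2}\le e^{-\kappa n\|v-\theta\|^2}. \tag{2}
$$

Fix $r\in(k,s)$, and put $\alpha=r/s$ and $b=(1+\alpha)/(2r)<1$. By Hölder's inequality and (2),

$$
\mathbb E[Z^{br}W^r]=\mathbb E\big[(ZW^s)^\alpha(Z^{1/2})^{1-\alpha}\big]\le Ce^{-(1-\alpha)\kappa n\|v-\theta\|^2}. \tag{3}
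$$

Now consider

$$
h(v)=\big(1+n\|v-\theta\|^2\big)\,Z(v)^b .
$$

Because $Z(\hat\theta_n)\ge Z(\theta)=1$, we have $n\|\hat\theta_n-\theta\|^2\le\max_Kh$. Because $2x\le1+x^2$ and $b<1$, we have $\|\nabla h\|\le\sqrt n\,hW$. Lemma 2 with $\delta=n^{-1/2}$ therefore gives

$$
\mathbb E\big[(n\|\hat\theta_n-\theta\|^2)^r\big]\le Cn^{k/2}\int_K\mathbb E[h^rW^r]\,dv\le C\int_{\mathbb R^k}(1+\|u\|^2)^re^{-(1-\alpha)\kappa\|u\|^2}\,du,
$$

where the last step uses (3) and the substitution $u=\sqrt n\,(v-\theta)$. The last integral is finite and does not depend on $n$. As $r>1$, Jensen's inequality finishes the proof. $\square$

We can now prove the main theorem of [3].

**Theorem 1.** *Under Assumptions 1–3, 6 and 7, there is a constant $A_1$ such that DD2LI satisfies $R_T\le A_1\log T$ for all $T\ge2$.*

**Proof.** For $v\in\Theta$, let $\Delta(v)=Q(y^*(\theta),\theta)-Q(y^*(v),\theta)$. Adding the nonnegative quantity $Q(y^*(v),v)-Q(y^*(\theta),v)$ gives

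$$
\Delta(v)\le\int\big[\pi(y^*(\theta),\cdot)-\pi(y^*(v),\cdot)\big]\,(f_\theta-f_v)\,d\mu . \tag{4}
$$

By (1) and Assumption 6, the bracket is at most $LL_2\|v-\theta\|$ in absolute value. Lemma 1 then gives $\Delta(v)\le C\|v-\theta\|^2$. The first period costs a constant, so Lemma 3 yields

$$
R_T\le C+\sum_{n=1}^{T-1}\mathbb E\Delta(\hat\theta_n)\le C+C\sum_{n=1}^{T-1}\frac1n\le A_1\log T.\qquad\square
$$

The second theorem of [3] follows from the same inequality.

**Theorem 2.** *Under Assumptions 1–3, 5 and 7, there is a constant $A_2$ such that DD2LI satisfies $R_T\le A_2\sqrt T$ for all $T\ge1$.*

**Proof.** As in [3], Assumption 5 bounds the right side of (4) by $2L_1\|v-\theta\|$. Lemma 3 gives $\mathbb E\Delta(\hat\theta_n)\le C/\sqrt n$, and we sum over $n$. $\square$

For $k\ge2$, neither theorem survives if Assumption 7 is dropped, or even weakened to $s=k$.

**Proposition 1.** *For every $k\ge2$, there is an instance with continuous demand densities, smooth in $v$ on a cube $\Theta=K\subset\mathbb R^k$, with the following properties. Assumptions 1–6 hold, $\sup_v\mathbb E_v\|\nabla\log f_v\|^k<\infty$, and DD2LI has $R_T\ge\eta(T-1)$ for some $\eta>0$ and all $T$. Both formulas for the Fisher information agree in this instance.*

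**Proof.** See Appendix A.1. $\square$

## 6. Conclusions

Under Assumptions 1–3, 6 and 7, the logarithmic regret of DD2LI follows from one application of Morrey's inequality and one comparison of objectives. When $k\ge2$, the requirement $s>k$ cannot be relaxed to $s\ge k$.

The proof uses the inventory model only through (1). Under the same assumptions, it therefore covers discrete demand, and any number of locations for which (1) holds. It does not cover censored demand, where the observations depend on past orders. Whether the same method works there is left for future research.

## Appendix A

### Appendix A.1. Proof of Proposition 1

Demand will reveal a random label. Certain rare labels create a tall, narrow peak in the likelihood, far from the true parameter. Put

$$
a=\frac1{8k},\qquad\Theta=[a,2a]^k,\qquad\theta=\Big(\frac{5a}4,\dots,\frac{5a}4\Big).
$$

**Step 1. (Peaks.)** Choose disjoint open balls $U_j\subset\Theta\cap\{v_1>3a/2\}$ and closed cubes $B_j\subset U_j$, for $j\ge1$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define the smooth function

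$$
w_j(x)=4^{2^j}\chi\big(\lambda_j^{-1}\log(1/\|x\|)\big),\qquad w_j(0)=4^{2^j}.
$$

For fixed $j$, as $\lambda_j\to\infty$, its support shrinks to the origin and $\int\|\nabla w_j\|^k=O(\lambda_j^{1-k})\to0$. Take $\lambda_j$ so large that $B_j+\operatorname{supp}w_j\subset U_j$ and $\int(w_j^k+\|\nabla w_j\|^k)\le\operatorname{vol}(B_j)/2$. By uniform convergence of Riemann sums, a sufficiently fine grid $x_{j,1},\dots,x_{j,N_j}$ in $B_j$ satisfies

$$
\frac1{N_j}\sum_{i=1}^{N_j}\big(w_j^k+\|\nabla w_j\|^k\big)(v-x_{j,i})\le1\qquad\text{for all }v. \tag{A1}
$$

**Step 2. (Labels.)** The base labels $0,1,\dots,k$ have probabilities

$$
P_l(v)=v_l\quad(1\le l\le k),\qquad P_0(v)=\tfrac12-\sum_{l=1}^kv_l\in\big[\tfrac14,\tfrac38\big].
$$

Level $j\ge1$ has total probability $q_j=2^{-j-1}$, divided among labels $(j,0),\dots,(j,N_j)$ by

$$
P_{j,i}(v)=\frac{q_j}{4N_j}\big(1+w_j(v-x_{j,i})^k\big)\quad(i\ge1),\qquad P_{j,0}=q_j-\sum_{i\ge1}P_{j,i}.
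$$

For $w\ge0$, we have $w^{k-1}\|\nabla w\|\le w^k+\|\nabla w\|^k$ and $w^{k(k-1)}\le(1+w^k)^{k-1}$. Hence (A1) gives

$$
\frac{q_j}2\le P_{j,0}\le\frac{3q_j}4,\qquad\sum_{i\ge1}\|\nabla P_{j,i}\|\le\frac{kq_j}4,\qquad\sum_{i\ge1}P_{j,i}\|\nabla\log P_{j,i}\|^k\le\frac{k^kq_j}4. \tag{A2}
$$

In particular, $\|\nabla\log P_{j,0}\|\le k/2$. The base labels also have bounded scores. Thus the $k$th score moment is bounded, and so is $I(v)$. The labels $1,\dots,k$ identify $v$ and give $I(v)\succeq\operatorname{diag}(1/v_1,\dots,1/v_k)$.

At each $v$, at most one level has nonzero derivatives, because the $U_j$ are disjoint. The total probability of each level, and of the base labels, is constant. The second derivatives of the label probabilities therefore sum to zero, so the two formulas for $I(v)$ agree.

**Step 3. (Demand.)** Give each label $\gamma$ a continuous density $\varphi_\gamma$ on $\mathbb R^2$, with the sets $\{\varphi_\gamma>0\}$ disjoint. Let $\varphi_1(d)=36d_1(1-d_1)d_2(1-d_2)$ on $[0,1]^2$. Place the other base labels in $[1,2]^2$, and level $j$ in $[j+1,j+2]^2$.

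Set $f_v=\sum_\gamma P_\gamma(v)\varphi_\gamma$ and draw demands independently from $f_\theta$. The joint density, its marginals and the density of total demand are locally finite sums of continuous functions, and so are continuous. Likelihood ratios and scores equal those of the labels. Hence Assumptions 1–3 hold.

Take $p=1$, $\tau=1/2$ and $c=1-a/2$, with orders $y\ge0$. The revenue $\pi(y,d)+c(y_1+y_2)$ lies in $[0,d_1+d_2]$, so it is at most $2j+4$ on level $j$. Assumption 5 follows from (A2) and $\sum_j jq_j<\infty$.

The function $Q(\cdot,v)$ is concave. Let $G$ and $G_{12}$ be the distribution functions of $d_1$ and $d_1+d_2$ under $\varphi_1$. On $(0,1)^2$,

$$
\frac{\partial Q}{\partial y_i}=\frac a2-\frac{v_1}2\big[G_{12}(y_1+y_2)+G(y_i)\big],
$$

so $Q(\cdot,v)$ is strictly concave there. The function $\Psi(x)=G_{12}(2x)+G(x)$ increases from $0$ to $2$ on $[0,1]$, with a positive continuous derivative on $(0,1)$. Since $a/v_1\in[1/2,1]$, the unique optimal order is

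$$
y^*(v)=\Psi^{-1}(a/v_1)\,(1,1).
$$

This verifies Assumptions 4 and 6. By uniqueness and compactness, there is also $\Delta_0>0$ such that $\Delta(v)\ge\Delta_0$ whenever $v_1\ge3a/2$.

**Step 4. (Regret.)** Given $n\ge1$, choose $j$ with $2^{j-1}\le n<2^j$. Under $\theta$, an observation has a label $(j,i)$ with $i\ge1$ with probability $q_j/4\ge1/(16n)$. The first $n$ observations therefore contain such a label with probability at least $1-e^{-1/16}$.

Every factor of the likelihood ratio $Z(v)$ is at least $1/2$, for every $v\in\Theta$. If the label $(j,i)$ with $i\ge1$ occurs, its factor at $v=x_{j,i}$ exceeds $4^n$, so $Z(x_{j,i})>2^n$. When $v_1\le3a/2$, every factor is at most $2$, so $Z(v)\le2^n$. On this event, every MLE therefore has first coordinate greater than $3a/2$. Summing over the periods gives

$$
R_T\ge(1-e^{-1/16})\,\Delta_0\,(T-1).\qquad\square
$$
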